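# Limits on the convergence rate of a primal-dual algorithm for distributed interval optimization with random weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the primal-dual algorithm of Wang, Wang, Song and Hu for distributed interval optimization, with uniformly random initial weights and no growth condition. The error is the expected Hausdorff distance between the objective interval at iteration $k$ and its limit. For conflicting convex endpoint functions on the plane with bounded derivatives of orders $2,\dots,r$, the worst-case error is $k^{-1+1/r}$, up to a factor $\log^2k$. A single planar example shows that this exponent is also sharp almost surely. In dimension $p\ge2$, the optimal exponent lies between $\max\{\frac12,1-\frac{p-1}{r-1}\}$ and $\frac12(1+(1-\frac2r)^{p-1})$. Thus high smoothness nearly doubles the exponent in each fixed dimension, while the dimension-free exponent is $1/2$ for every $r$. Over all zero-respecting first-order methods, the best dimension-free exponent is $1$.

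**Keywords:** distributed interval optimization; Pareto solution; primal-dual algorithm; lower bounds; quantitative Sard theorem

## 1. Introduction

In a distributed interval optimization problem (DIOP), each agent knows a lower and an upper bound on its cost, and the network seeks a Pareto solution for the two totals. Wang, Wang, Song and Hu [1] proposed a primal-dual algorithm in which the agents agree on a scalarization weight $\lambda$ while they optimize. Their simulation draws the initial weights at random, and their linear convergence theorem assumes a growth criterion. The linear rates for scalar problems in [2, 3] also rest on growth conditions.

Without such conditions, sublinear bounds are known for optimality residuals [4] and multiobjective merit functions [5], and lower bounds are known for Pareto stationarity [6]. None of these quantities controls the distance from the objective interval to its limit. The scalarized function can be almost flat on a segment along which both endpoints change by a constant amount.

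A random weight helps. For almost every weight, the limiting objective values do not depend on the minimizing sequence [7]; see also [8]. These results give no rate. The width of the optimal interval is, up to sign, the derivative of the optimal value with respect to $\lambda$. Existing rates for such derivatives use strong convexity or related structure [9, 10], and [11] gives a qualitative result for definable problems.

This paper studies which rates are possible for

$$(DIOP)\qquad \min_{x\in\mathbb R^p}\ G(x),\qquad G(x)=\sum_{i=1}^n[L_i(x),R_i(x)],$$

where the endpoints are convex and $C^r$, with the uniform bounds of Assumption 2. Let $e_k$ be the Hausdorff error of the objective interval after $k$ iterations. The contributions are as follows.

(a) For $p=2$, the worst-case value of $\mathbb Ee_k$ is $k^{-1+1/r}$, up to a factor $\log^2k$. On one fixed instance, every larger exponent fails almost surely.

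(b) For $p\ge2$, the optimal exponent falls short of $1$ by an amount of order $\min\{1,p/r\}$. In particular, $C^\infty$ endpoints give every exponent below $1$, although the exponent $1$ can fail. No order of smoothness improves the dimension-free exponent $1/2$.

(c) For every $r$, no zero-respecting first-order method has a dimension-free exponent above $1$, even with unlimited communication. An accelerated method attains the exponent $1$.

The exact exponent remains open when $p\ge3$ and $r\ge3$.

The bound $k^{-1/2}$ follows from a standard approximate-subgradient argument. The faster rates use Yomdin's method of local polynomial approximation [12], together with a Jacobian identity and, in the plane, a dyadic argument. Our hard instances chain oscillations in the manner of Nesterov's Chebyshev–Rosenbrock function [13], but they are convex. Long solution paths of smooth convex problems also appear in [14]. Part (c) adds Nesterov's quadratic chain [15] and uses the algorithm model of [16].

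Section 2 contains preliminaries, and Section 3 describes the model and the algorithm. Section 4 proves the upper and lower bounds. Section 5 gives the fixed example, and Section 6 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $|S|$ is the Lebesgue measure of a set $S$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants may depend on $r,p$, the network, the step-size and the bounds $K,M$ below. They do not depend on the instance, the weights or $k$.

## 2. Preliminaries

### 2.1. Graph theory

The $n$ agents communicate over an undirected graph through a matrix $\mathcal A=(a_{ij})$.

**Assumption 1.** *The graph is connected. The matrix $\mathcal A$ is symmetric and stochastic, and $a_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbors.*

The Laplacian $\mathcal P=I-\mathcal A$ is positive semidefinite, and its kernel consists of the constant vectors. Let $\sigma$ be its largest eigenvalue. The powers $\mathcal A^k$ converge to the averaging matrix at a rate $O(\gamma^k)$ with $\gamma\in(0,1)$.

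### 2.2. Semialgebraic sets and smooth functions

**Lemma 1.** *[17, Section 4]*

*(a) The projection to $\mathbb R^a$ of a semialgebraic set $S\subset\mathbb R^a\times\mathbb R^b$ is the domain of a semialgebraic map whose graph lies in $S$.*

*(b) A semialgebraic map on a set $Z\subset\mathbb R^2$ is $C^2$ on an open set $U\subset Z$ with $|Z\setminus U|=0$.*

*(c) The fibers of a semialgebraic map have a uniformly bounded number of connected components.*

**Lemma 2.** *Let $r\ge2$, and let $u$ be $C^r$ on an interval of length $O(1)$, with $|u^{(r)}|\lesssim1$. For $\eta>0$ and $0<\Delta\le1$,*

$$\big|\{|u|\le\eta,\ |u'|>\Delta\}\big|\lesssim\eta\,\Delta^{-r/(r-1)}.$$

*Proof.* Split the domain into $O(\Delta^{-1/(r-1)})$ intervals, on each of which $u'$ is within $\Delta/4$ of a Taylor polynomial $q$ of degree at most $r-2$. On each interval, the set $\{|q|>3\Delta/4\}$ contains $\{|u'|>\Delta\}$ and has at most $2r$ components. On each component $|u'|>\Delta/2$, so $u$ is monotone and $\{|u|\le\eta\}$ has length at most $4\eta/\Delta$. ∎

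### 2.3. Interval optimization problems

For an interval function $G=[L,R]$, define the width and the scalarization by

$$W=R-L,\qquad f_\lambda=\lambda L+(1-\lambda)R=R-\lambda W.$$

For $0<\lambda<1$, every minimizer $x^*$ of $f_\lambda$ is a Pareto solution. The Hausdorff distance $d_H$ between two intervals is the larger of the distances between corresponding endpoints. Since $R=f_\lambda+\lambda W$ and $L=f_\lambda-(1-\lambda)W$,

$$\tfrac12|W(x)-W(x^*)|\le d_H(G(x),G(x^*))\le f_\lambda(x)-f_\lambda(x^*)+|W(x)-W(x^*)|.\tag{2.1}$$

## 3. Optimization model and algorithm

### 3.1. Optimization model

Put $L=\sum_iL_i$ and $R=\sum_iR_i$. Fix an integer $r\ge2$ and constants $K,M>0$.

**Assumption 2.**

*(a) The functions $L_i\le R_i$ are convex and $C^r$ on $\mathbb R^p$, with $K$-Lipschitz gradients.*

*(b) Their gradients at $0$, and their derivatives of orders $3,\dots,r$ everywhere, have operator norm at most $M$.*

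*(c) For each $\lambda\in[0,1]$, the function $f_\lambda$ has a minimizer of norm at most $M$.*

*(d) $\|\nabla L(x)\|+\|\nabla R(x)\|\ge1/M$ for all $x$.*

Denote this class of instances by $\mathcal C(r,p)$. Condition (d) says that the two endpoints are in conflict. All our examples satisfy it. Among the upper bounds, only the planar one uses it.

### 3.2. Algorithm

The algorithm of [1] is

$$\begin{aligned}
s_i^{k+1}&=s_i^k-h\Big(z_i^k\nabla L_i(s_i^k)+(1-z_i^k)\nabla R_i(s_i^k)+\sum_ja_{ij}(s_i^k-s_j^k+t_i^k-t_j^k)\Big),\\
t_i^{k+1}&=t_i^k+h\sum_ja_{ij}(s_i^k-s_j^k),\qquad z_i^{k+1}=\sum_ja_{ij}z_j^k,
\end{aligned}\tag{3.1}$$

with any fixed step-size $0<h<2/(K+4\sigma)$. We take $s_i^0=t_i^0=0$ and draw the $z_i^0$ independently and uniformly from $(0,1)$. The limiting weight is $\lambda=\frac1n\sum_iz_i^0$. Its density is at most $n$ and is bounded away from zero on $[\frac14,\frac34]$.

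The following auxiliary estimate is proved in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2(a)–(c), for every $z^0\in[0,1]^n$, all agents converge to a common minimizer $s^*$ of $f_\lambda$. There are constants $C$ and $D\ge M$, independent of $p$, such that for all $i,j,k$,*

$$\|s_i^k\|\le D,\qquad\|\nabla f_\lambda(s_i^k)\|+\|s_i^{k+1}-s_i^k\|+\|s_i^k-s_j^k\|\le\frac C{k+1}.\tag{3.2}$$

The error of the objective interval is

$$e_k=\max_id_H\big(G(s_i^k),G(s^*)\big).$$

**Remark 1.** As written, criterion (4.1) of [1] cannot hold when $n\ge2$. It requires $\langle I(w)-I(w^*),w-w^*\rangle\ge\kappa\|w-w^*\|^2$ with $\kappa>0$, where $I$ is the saddle operator and $w^*$ is the saddle point nearest to $w$. Take $w$ with an optimal primal part and a nonoptimal dual part. Then $w-w^*$ has only a dual component and $I(w)-I(w^*)$ has only a primal component, so the left side vanishes. We use no convergence result from [1].

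## 4. Main results

### 4.1. Upper bounds

**Theorem 2.** *Under Assumptions 1 and 2(a)–(c), the following hold for $k\ge2$.*

*(a) $\mathbb E\sup_{j\ge k}e_j\lesssim k^{-1/2}$, with a constant independent of $p$.*

*(b) $\mathbb E\sup_{j\ge k}e_j\lesssim k^{-1+(p-1)/(r-1)}$.*

*(c) If $p=2$ and Assumption 2(d) holds, then $\mathbb E\sup_{j\ge k}e_j\lesssim k^{-1+1/r}\log^2k$.*

The proof reduces to the area of a compact planar set. Define

$$X(\lambda,\varepsilon)=\{x:\|x\|\le D,\ \|\nabla f_\lambda(x)\|\le\varepsilon\},\qquad Z_\varepsilon=\{(\lambda,W(x)):\lambda\in[0,1],\ x\in X(\lambda,\varepsilon)\}.$$

**Lemma 3.** *In the three cases of Theorem 2, respectively, and for small $\varepsilon$,*

$$\text{(a) }|Z_\varepsilon|\lesssim\varepsilon^{1/2},\qquad\text{(b) }|Z_\varepsilon|\lesssim\varepsilon^{1-(p-1)/(r-1)},\qquad\text{(c) }|Z_\varepsilon|\lesssim\varepsilon^{1-1/r}\log^2(1/\varepsilon).$$

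*Proof.* (a) The function $\varphi(\lambda)=\min f_\lambda$ is concave. If $x$ minimizes $f_\lambda$, then $-W(x)$ is a supergradient of $\varphi$ at $\lambda$. Hence $\varphi'$ has total variation $O(1)$.

Let $Y(\lambda,\varepsilon)=\{x:\|x\|\le D,\ f_\lambda(x)\le\varphi(\lambda)+\varepsilon\}$. For $\lambda\in[\delta,1-\delta]$, the inequalities $f_\lambda(x)\mp\delta W(x)\ge\varphi(\lambda\pm\delta)$ give

$$\delta\operatorname{diam}W(Y(\lambda,\varepsilon))\le2\varphi(\lambda)-\varphi(\lambda+\delta)-\varphi(\lambda-\delta)+2\varepsilon.$$

The integral of the second difference is at most $\delta^2$ times the variation of $\varphi'$. For the remaining weights, the diameter is $O(1)$. Taking $\delta=\sqrt\varepsilon$ yields

$$\int_0^1\operatorname{diam}W(Y(\lambda,\varepsilon))\,d\lambda\lesssim\sqrt\varepsilon.\tag{4.1}$$

By convexity, $X(\lambda,\varepsilon)\subset Y(\lambda,2D\varepsilon)$. This proves (a), with a constant independent of $p$.

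(b) Cover the ball of radius $D$ by $O(\rho^{-p})$ cubes of side $\rho=\varepsilon^{1/(r-1)}$. On one cube $Q$, let $\tilde R,\tilde W$ be the Taylor polynomials of $R,W$ of degree $r-1$. Their errors are $O(\varepsilon\rho)$ in value and $O(\varepsilon)$ in gradient. The part of $Z_\varepsilon$ coming from $Q$ therefore lies in the set $\tilde Z$ of pairs $(\lambda,w)\in[0,1]\times\mathbb R$ for which some $x\in Q$ satisfies

$$\|g\|\le C\varepsilon,\quad|b|\le C\varepsilon\rho,\qquad\text{where}\quad g=\nabla\tilde R(x)-\lambda\nabla\tilde W(x),\quad b=w-\tilde W(x).$$

By Lemma 1(a), choose $x=x(\lambda,w)$ semialgebraically, jointly in $(\lambda,w)$, the polynomial coefficients, the cube and the two tolerances. It is $C^2$ on an open set $U$ of full measure in $\tilde Z$. On $U$,

$$d\big(\tilde R(x)-\lambda\tilde W(x)\big)=\sum_jg_j\,dx_j-(w-b)\,d\lambda.$$

Taking the exterior derivative gives

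$$dw\wedge d\lambda=db\wedge d\lambda+\sum_jdg_j\wedge dx_j.\tag{4.2}$$

Each of the planar maps $(b,\lambda)$ and $(g_j,x_j)$ takes values in a rectangle of area $O(\varepsilon\rho)$. A point where its Jacobian is nonzero is isolated in its fiber. By Lemma 1(c), applied to the whole family, the number of such points in a fiber is bounded in terms of $r$ and $p$.

The area formula now bounds the integral of each absolute Jacobian by $O(\varepsilon\rho)$. By (4.2), $|\tilde Z|\lesssim\varepsilon\rho$. Summing over the cubes gives $|Z_\varepsilon|\lesssim\varepsilon\rho^{1-p}$.

(c) *Step 1: the width as a coordinate.* For small $\varepsilon$, Assumption 2(d) gives $\|\nabla W\|\ge1/(2M)$ on every $X(\lambda,\varepsilon)$. Cover the union of these sets by $O(1)$ discs centered in it, of a small fixed radius $\ell$. It suffices to treat one disc. In suitable orthonormal coordinates at its center, $\partial_1W\ge1/(4M)$ on $[-2\ell,2\ell]^2$. For $|y|\le2\ell$, define

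$$\psi(w,y)=\min_{|t|\le2\ell}\max\{R(t,y),\,L(t,y)+w\}.$$

This function is jointly convex. It is nondecreasing and $1$-Lipschitz in $w$.

Fix $y$, and let $t_R,t_L$ minimize $R(\cdot,y),L(\cdot,y)$ on $[-2\ell,2\ell]$. Then $W(t_R,y)\le W(t_L,y)$, so $t_R\le t_L$. The function $\psi(\cdot,y)$ is constant for $w\le W(t_R,y)$ and affine for $w\ge W(t_L,y)$. In between, $\psi(W(t,y),y)=R(t,y)$. Thus $\psi(\cdot,y)$ is $C^r$, with derivatives $O(1)$, on each of at most three intervals.

*Step 2: weights as derivatives of $\psi$.* Take a dyadic grid on $[-2\ell,2\ell]$ of generation $m\asymp\log(1/\varepsilon)$ and spacing $\asymp\varepsilon$. Let $x\in X(\lambda,\varepsilon)$ lie in the disc, and put $w=W(x)$. Move $x$ by $O(\varepsilon)$ along its level curve of $W$ until its second coordinate $y$ is a grid point. We still have $\|\nabla f_\lambda(x)\|\lesssim\varepsilon$.

Put $\lambda'=\partial_1R(x)/\partial_1W(x)$. Then $|\lambda'-\lambda|\lesssim\varepsilon$ and $\nabla f_{\lambda'}(x)=(0,\tau)$ with $|\tau|\lesssim\varepsilon$. Discard the weights within $O(\varepsilon)$ of $0$ or $1$, which costs area $O(\varepsilon)$. Then $\lambda'\in[0,1]$, and convexity gives

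$$\max\{R(t,y'),L(t,y')+w'\}\ge f_{\lambda'}(t,y')+\lambda'w'\ge R(x)+\lambda'(w'-w)+\tau(y'-y).$$

Since $\psi(w,y)\le R(x)$, the pair $(\lambda',\tau)$ is a subgradient of $\psi$ at $(w,y)$. Except for finitely many $w$, it follows that $\lambda'=\partial_w\psi(w,y)$.

*Step 3: dyadic decomposition.* Suppose that $(\lambda_1,w)$ and $(\lambda_2,w)$ arise in this way, with grid points $y_1\le y_2$. The convex function $\psi(w,\cdot)$ has subgradients $O(\varepsilon)$ at both points. It is therefore $C\varepsilon$-Lipschitz on $[y_1,y_2]$.

For each dyadic interval $Q=[y',y'']$ of generation at most $m$, put $u_Q(w)=\psi(w,y'')-\psi(w,y')$. Define

$$\Theta(w)=\max\{|u_Q'(w)|:\ |u_Q(w)|\le C\varepsilon|Q|\},$$

with value $0$ if there is no such $Q$. Note that $\Theta\le1$. The interval $[y_1,y_2]$ splits into at most $2(m+1)$ dyadic intervals, so

$$|\lambda_1-\lambda_2|\lesssim\varepsilon+m\,\Theta(w).\tag{4.3}$$

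The variable $w$ ranges over an interval of length $O(1)$, and each $u_Q$ has at most five $C^r$ pieces. By Lemma 2,

$$|\{\Theta>\Delta\}|\lesssim\sum_Q\varepsilon|Q|\,\Delta^{-r/(r-1)}\lesssim m\varepsilon\,\Delta^{-r/(r-1)}.$$

Integrate this over $\Delta\ge(m\varepsilon)^{1-1/r}$ and use the trivial bound for smaller $\Delta$. We obtain $\int\Theta\,dw\lesssim(m\varepsilon)^{1-1/r}$. Integrating (4.3) over $w$ proves (c). ∎

*Proof of Theorem 2.* By Theorem 1, the polygonal line through $s_i^k,s_i^{k+1},\dots$, together with its limit $s^*$, lies in $X(\lambda,\varepsilon)$ for some deterministic $\varepsilon\asymp1/k$. Its image under $W$ is an interval. Hence (2.1) gives

$$\sup_{j\ge k}e_j\le2D\varepsilon+|W(X(\lambda,\varepsilon))|.$$

The expectation is at most $2D\varepsilon+n|Z_\varepsilon|$, and Lemma 3 applies. ∎

**Remark 2.** Summing over $k=2^l$ shows that $e_k=O(k^{-\theta})$ almost surely, for every $\theta$ below an exponent in Theorem 2. Higher derivatives were used only on a bounded set. Thus every $C^\infty$ instance satisfying Assumption 2(a) and (c) has $e_k=O(k^{-\theta})$ almost surely for all $\theta<1$.

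### 4.2. Lower bounds

For $p\ge2$, put

$$\theta(r,p)=\tfrac12\Big(1+\big(1-\tfrac2r\big)^{p-1}\Big).$$

**Theorem 3.** *Let Assumption 1 hold, and let $p\ge2$, $K\ge7$ and $M\ge2^r$. There is $c>0$ such that, for every large $k$, some instance in $\mathcal C(r,p)$ satisfies*

$$\mathbb P\big(e_k\ge c\,k^{-\theta(r,p)}\big)\ge c.$$

*Its endpoints are real analytic and strongly convex, with a modulus that depends on $k$.*

Since $\theta(r,2)=1-1/r$ and $\theta(2,p)=1/2$, the exponents in Theorems 2 and 3 agree when $p=2$ or $r=2$. In general, the loss relative to the exponent $1$ lies between

$$1-\theta(r,p)\ \ge\ (1-e^{-1})\min\Big\{\frac12,\frac{p-1}r\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\frac{p-1}{r-1}\Big\}.$$

The ratio of $1-\theta(r,p)$ to the last quantity tends to $1$ when either $r$ or $p$ tends to infinity with the other fixed.

We also consider other algorithms. A *zero-respecting method* [16] knows $\lambda$ and, in each round, evaluates all local endpoints and their gradients at any number of points. A query may have a nonzero coordinate only if some gradient from an earlier round was nonzero in that coordinate. The output is an arbitrary interval $\hat G$ computed from the answers. Randomization and unlimited communication are allowed.

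**Theorem 4.** *Let $K\ge7$, $M\ge2^r$ and $\delta>0$. There is $c=c(r,\delta,n)>0$ such that, for every large $k$ and every zero-respecting method with $k$ rounds, some instance in $\mathcal C(r,p)$ with $p=k+O_{r,\delta}(1)$ satisfies*

$$\mathbb E\,d_H(\hat G,G(s^*))\ge c\,k^{-1-\delta}.$$

*Here $s^*$ minimizes $f_\lambda$. For $r=2$ one may take $\delta=0$. Conversely, some zero-respecting method has expected error $O(1/k)$ on $\mathcal C(r,p)$, uniformly in $p$.*

Both proofs use one construction. Fix $d\ge1$, with $d=1$ if $r=2$, and let $\alpha=10^{-3}/d$. For small $\mu>0$, define $\mu_0=1$ and

$$\mu_j=\mu^{(1-2/r)^{d-j}},\qquad T_j=\mu_j^{-1/r},\qquad\Pi_j=T_1\cdots T_j\qquad(1\le j\le d),$$

with $0^0=1$ and $\Pi_0=1$. Every $T_j$ tends to infinity as $\mu\to0$, and

$$\mu_d=\mu,\qquad\mu_jT_j^2\le\mu_{j-1},\qquad\mu_jT_j^r=1,\qquad\mu\Pi_d=\mu^{\theta(r,d+1)}.\tag{4.4}$$

For $x=(x_0,\dots,x_d)$, put $\xi_j(x)=x_j-T_jx_{j-1}$. Give every agent the endpoints

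$$L_i(x)=\frac{(x_0-2)^2}2+\sum_{j=1}^d\mu_j\Big(\frac{(x_j-4\alpha)^2}2+\alpha\cos\xi_j(x)\Big),\qquad R_i(x)=L_i(x)+\frac{x_0^2}2.\tag{4.5}$$

Write $f=f_\lambda/n$ and $\|u\|_\mu^2=\sum_{j=0}^d\mu_ju_j^2$. Every Hessian $H$ of $f$, and every average of such Hessians, has the form

$$u^\top Hu=\|u\|_\mu^2+(1-\lambda)u_0^2-\alpha\sum_j\kappa_j\mu_j\xi_j(u)^2,\tag{4.6}$$

where $\kappa_j$ is the value or the average of $\cos\xi_j$. By (4.4), $\sum_j\mu_j\xi_j(u)^2\le4\|u\|_\mu^2$. Therefore

$$\tfrac12\|u\|_\mu^2\le u^\top Hu\le3\|u\|_\mu^2.\tag{4.7}$$

We check that (4.5) belongs to $\mathcal C(r,d+1)$.

- Assumption 2(a) and strong convexity follow from (4.7).
- The gradients at $0$ have norm at most $3$. For $3\le l\le r$, the $l$-th derivative in a unit direction $u$ is at most $\alpha\sum_j\mu_jT_j^l(|u_j|+|u_{j-1}|)^l\le2^l$.
- The equation $\nabla f(x^*)=0$ gives $\frac12\le x_0^*\le3$ and $|x_j^*|\le6\alpha$ for $j\ge1$. Hence $\|x^*\|\le4$.
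- We have $|\partial_0L_i|+|\partial_0R_i|\ge\max\{|x_0|,|x_0-2|-\alpha\}\ge\frac12$.

The next lemma shows that a small residual in the last coordinate is amplified by $\Pi_d$ in the width.

**Lemma 4.** *Fix $C_1\ge0$. For small $\mu$, there is a set $\Lambda\subset[\frac14,\frac34]$ with $|\Lambda|\gtrsim1$ and the following property. If $\lambda\in\Lambda$ and*

$$|\partial_jf(x)|\le C_1\mu\quad(j<d),\qquad\alpha\mu\le|\partial_df(x)|\le6\alpha\mu,\tag{4.8}$$

*then the minimizer $x^*$ of $f$ satisfies $|W(x)-W(x^*)|\gtrsim\mu\Pi_d$. The implicit constants depend only on $r$ and $d$.*

*Proof.* *Step 1: the inverse Hessian.* Let $H$ have the form (4.6), and solve $Hv=(1,0,\dots,0)^\top$. The matrix $H$ is tridiagonal, with $H_{j,j-1}=\alpha\kappa_j\mu_jT_j$. Let $H_{[j]}$ be its principal submatrix on the indices $j,\dots,d$. Those rows of the equation give $v_j=-(H_{[j]}^{-1})_{jj}H_{j,j-1}v_{j-1}$ for $j\ge1$. By (4.7), $(H_{[j]}^{-1})_{jj}$ lies between $1/(3\mu_j)$ and $2/\mu_j$. Hence

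$$\tfrac13\le v_0\le2,\qquad\tfrac13\alpha|\kappa_j|T_j|v_{j-1}|\le|v_j|\le2\alpha T_j|v_{j-1}|.\tag{4.9}$$

*Step 2: the set of weights.* Differentiating $\nabla f(x^*)=0$ gives $dx^*/d\lambda=x_0^*v$, where $H=\nabla^2f(x^*)$. Starting with $\Lambda_0=[\frac14,\frac34]$, we construct sets $\Lambda_j$ of measure $\gtrsim1$. Each is a union of disjoint intervals of length $\asymp1/\Pi_j$, on which $\cos\xi_l(x^*)\ge\frac12$ for $1\le l\le j$.

On an interval of $\Lambda_{j-1}$, (4.9) gives

$$\Big|\frac d{d\lambda}\xi_j(x^*)\Big|=x_0^*\,|v_j-T_jv_{j-1}|\asymp\Pi_j.$$

So $\xi_j(x^*)$ moves monotonically through a range of length $\asymp T_j$. For small $\mu$, this range contains $\gtrsim T_j$ complete intervals of the form $2\pi l+[-\frac\pi3,\frac\pi3]$. Their preimages have length $\asymp1/\Pi_j$, and we let $\Lambda_j$ be their union. Put $\Lambda=\Lambda_d$.

*Step 3: amplification.* Let $g=\nabla f(x)$. Then $g=H(x-x^*)$, where $H$ is now the average Hessian on the segment $[x^*,x]$. Since $\mu/\mu_j\to0$ for $j<d$, (4.7) and (4.8) give, for small $\mu$,

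$$\|x-x^*\|_\mu\le2\Big(\sum_jg_j^2/\mu_j\Big)^{1/2}\le14\alpha\sqrt\mu.$$

Thus $|\xi_j(x-x^*)|\le2\|x-x^*\|_\mu/\sqrt{\mu_j}\le28\alpha<\frac14$. All the averages $\kappa_j$ are therefore at least $\frac14$, and $|v_j|\asymp\Pi_j$ by (4.9). Consequently

$$|x_0-x_0^*|=|\langle v,g\rangle|\ge c\mu\Pi_d-CC_1\mu\Pi_{d-1}\gtrsim\mu\Pi_d,$$

because $T_d\to\infty$. Finally, $W(x)=nx_0^2/2$ and $x_0+x_0^*\ge\frac12$. ∎

*Proof of Theorem 3.* If $r\ge3$, take $d=p-1$. If $r=2$, take $d=1$ and add $x_j^2/2$ to both endpoints for each unused coordinate; those coordinates remain zero. Set $\mu=1/(6hk)$.

Let $x^l$ be the average of the agents' iterates at time $l$. Averaging (3.1) gives

$$x_d^{l+1}=x_d^l-h\mu\Big(x_d^l-4\alpha-\frac\alpha n\sum_i\sin\xi_d(s_i^l)\Big).$$

By induction, $|x_d^l|\le\alpha l/k$ for $l\le k$. Hence $2\alpha\mu\le|\partial_df(x^k)|\le6\alpha\mu$. Theorem 1 gives $\|\nabla f(x^k)\|\le C_1\mu$, with $C_1$ independent of $k$.

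By Lemma 4, $|W(x^k)-W(s^*)|\gtrsim\mu\Pi_d$ whenever $\lambda\in\Lambda$. This event has probability $\gtrsim1$. Every agent is within $O(\mu)=o(\mu\Pi_d)$ of $x^k$, so (2.1) and (4.4) finish the proof. ∎

*Proof of Theorem 4.* Choose $d$ with $(1-2/r)^d\le\delta$, and put $\mu=(k+1)^{-2}$. Introduce variables $y_1,\dots,y_k$ and write $y_0=x_d/\sqrt{k+1}$. For $b\in\{0,1\}$, add to both endpoints in (4.5) the convex quadratic

$$Q_b=\frac12\sum_{l=1}^k(y_l-y_{l-1})^2+\frac b2y_k^2.$$

Its Hessian has norm at most $4$. Its minimum over $y$ is $b\mu x_d^2/2$, attained at a point with $\|y\|\le|x_d|$.

For $b=0$, the optimal $x$ is $x^*$. For $b=1$, the optimal $x$ satisfies

$$\partial_jf(x)=0\quad(j<d),\qquad\partial_df(x)=-\mu x_d,\qquad2x_d=4\alpha+\alpha\sin\xi_d(x).$$

The earlier checks show that both instances lie in $\mathcal C(r,d+1+k)$. The displayed equations also imply (4.8). So for $\lambda\in\Lambda$, the two optimal intervals are at Hausdorff distance $\gtrsim\mu\Pi_d\gtrsim k^{-1-\delta}$.

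By induction, queries in round $l$ have $y_j=0$ for all $j\ge l$. Thus $y_k=0$ in every query, and the two instances return identical answers. The output has the same distribution on both. The triangle inequality gives the lower bound for one of them.

For the converse, apply Nesterov's accelerated projected gradient method [15, Section 2.2] to $f_\lambda$ on the ball of radius $M$ centered at $0$. This method is zero-respecting and returns a point with scalarized error $O(k^{-2})$, uniformly in $p$. Output the value of $G$ there. By (2.1) and (4.1), the expected interval error is $O(1/k)$. ∎

## 5. Example

The instances in Theorem 3 depend on $k$. In the plane, one fixed instance is slow for almost every initialization.

**Theorem 5.** *Let Assumption 1 hold, let $K\ge7$, and let $r\in\{2,3,\dots,\infty\}$. There is a planar instance with $C^r$ endpoints for which, almost surely,*

$$\limsup_{k\to\infty}k^\theta e_k=\infty.$$

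*This holds for every $\theta>1-1/r$ if $r$ is finite, and for $\theta=1$ if $r=\infty$. For each finite $r'$ with $2\le r'\le r$, the instance lies in $\mathcal C(r',2)$ for a suitable $M$.*

*Proof.* Choose a smooth convex function $\Psi$ with $\Psi=0$ on $(-\infty,2]$ and $\Psi'=1$ on $[3,\infty)$. Let $T_j=8^{j^2}$. Put $\eta_j=2^{-j}T_j^{-r}$ if $r$ is finite, and $\eta_j=2^{-j}T_j^{-j-1}$ otherwise. In coordinates $(x,y)$, write $u=1+y$ and set

$$L_i=\frac{(x-2)^2}2+\beta\sum_{j\ge1}\eta_j\Psi(8^ju-\sin T_jx),\qquad R_i=L_i+\frac{x^2}2,$$

where $\beta>0$ is small.

The derivatives of order $l\ge1$ of the $j$-th summand are $O_l(\eta_jT_j^l)$. Its Hessian is at least $-\eta_jT_j^2\operatorname{diag}(1,0)$, and $\eta_jT_j^2\le2^{-j}$. So the endpoints are convex and $C^r$. The minimizers of $f_\lambda$ are the points with $x=x^*:=2/(2-\lambda)$ and $u\le0$. Since $\partial_xL_i=x-2+O(\beta)$, Assumption 2 holds. Its constants, and hence those of Theorem 1, can be taken independent of small $\beta$.

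*Step 1: slow motion in $u$.* The $j$-th summand vanishes unless $8^ju>1$. Therefore

$$0\le\partial_yL_i=\partial_yR_i\le\beta\max\{u,0\}^3\sum_j8^{4j}\eta_j.$$

Let $u_k$ be the agents' average value of $u$, so that $u_0=1$. We claim that $u_k\ge(k+1)^{-1/2}$. If this holds at time $k$, then (3.2) places every agent's value within $Cu_k^2$ of $u_k$. For small $\beta$, averaging (3.1) gives $u_k(1-u_k^2/4)\le u_{k+1}\le u_k$. Hence $u_{k+1}^{-2}\le u_k^{-2}+1$, which proves the claim.

Fix such a $\beta$; constants below may depend on it. The iterates converge to a minimizer, so $u_k\downarrow0$. Also $u_{k+1}/u_k\to1$, and every agent has $u=(1+o(1))u_k$.

*Step 2: the error at scale $j$.* In the strip $4\le8^ju\le8$, the summands of index below $j$ vanish, and all the others have $\Psi'=1$. In this strip,

$$\partial_yL_i\lesssim8^j\eta_j,\qquad\tfrac1n\partial_xf_\lambda=(2-\lambda)(x-x^*)-\beta\eta_jT_j\big(\cos T_jx+O(2^{-j})\big).$$

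Let $k_j$ be the first time at which $8^ju_k\le5$. For large $j$, all agents lie in the strip while $8^ju_k$ descends from $6$ to $5$, including at time $k_j$. Thus $k_j\gtrsim64^{-j}/\eta_j$.

At time $k_j$, Theorem 1 bounds the gradient by $O(64^j\eta_j)=O(2^{-j}\eta_jT_j)$. The first coordinate $x$ of any agent therefore satisfies

$$(2-\lambda)(x-x^*)=\beta\eta_jT_j\big(\cos T_jx+O(2^{-j})\big).$$

This implies $T_j|x-x^*|\lesssim2^{-j}$, so we may replace $\cos T_jx$ by $\cos T_jx^*$.

The variable $x^*$ has a bounded density on $[1,2]$. By the Borel–Cantelli lemma, almost surely $|\cos T_jx^*|\ge j^{-2}$ for all large $j$. Then (2.1) gives $e_{k_j}\gtrsim\eta_jT_j/j^2$. For $0<\theta\le1$,

$$k_j^\theta e_{k_j}\gtrsim64^{-j}j^{-2}\eta_j^{1-\theta}T_j.$$

The right side tends to infinity if $r$ is finite and $r(1-\theta)<1$, and also if $r=\infty$ and $\theta=1$. ∎

## 6. Conclusions

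Without a growth condition, the worst-case convergence rate of the objective interval under random weights depends on both smoothness and dimension. Under Assumption 2, the exact exponent of algorithm (3.1) is $1-1/r$ in the plane. Uniformly over dimensions it is $1/2$, and the best exponent of a zero-respecting method is $1$. For fixed $p\ge3$ and $r\ge3$, our bounds determine the loss in the exponent only up to an absolute factor.

## Appendix

### Proof of Theorem 1

We first treat the case in which every weight equals $\lambda$, using the metric of Condat [18] and Vũ [19]. No constant below depends on $p$.

*Step 1: a contraction inequality.* Let $P=\mathcal P\otimes I_p$, stack the agents' variables, and put

$$v=t+2hPs,\qquad F(s)=\sum_i\big(\lambda L_i(s_i)+(1-\lambda)R_i(s_i)\big)+\tfrac12\langle s,(P-2hP^2)s\rangle.$$

Since $2h\sigma<1$, the function $F$ is convex with a $(K+\sigma)$-Lipschitz gradient. In the variable $w=(s,v)$, the iteration is $w^+=\mathcal Tw$, where

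$$s^+=s-h(\nabla F(s)+Pv),\qquad v^+=v+hP(2s^+-s).$$

By Assumption 2(c), there is a consensus vector $s$ of norm $O(1)$ at which the blocks of $\nabla F(s)$ sum to zero. Then $\nabla F(s)$ lies in the range of $P$, so $\mathcal T$ has a fixed point of norm $O(1)$.

Use the norm

$$\|w\|_*^2=\|s\|^2+\|v\|^2-2h\langle Ps,v\rangle\ge(1-h^2\sigma^2)\|s\|^2,$$

which is equivalent to the Euclidean norm. For two points $w,w'$, write

$$\Delta=w-w',\quad\Delta^+=\mathcal Tw-\mathcal Tw',\quad\delta=\Delta-\Delta^+,\quad g=\nabla F(s)-\nabla F(s').$$

Subscripts $s,v$ denote components. The update gives $\delta_s-hP\delta_v=h(g+P\Delta_v^+)$ and $\delta_v-hP\delta_s=-hP\Delta_s^+$. Hence $\langle\delta,\Delta^+\rangle_*=h\langle g,\Delta_s^+\rangle$, and

$$\|\Delta\|_*^2-\|\Delta^+\|_*^2=\|\delta\|_*^2+2h\langle g,\Delta_s\rangle-2h\langle g,\delta_s\rangle.$$

Cocoercivity gives $\|g\|^2\le(K+\sigma)\langle g,\Delta_s\rangle$. Therefore

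$$2h|\langle g,\delta_s\rangle|\le\nu\big(\|\delta\|_*^2+2h\langle g,\Delta_s\rangle\big),\qquad\nu^2=\frac{h(K+\sigma)}{2(1-h^2\sigma^2)}.$$

Here $\nu<1$, because $h(K+\sigma)+2h^2\sigma^2\le h(K+2\sigma)<2$. We also have $\langle g,\Delta_s\rangle\ge(1-2h\sigma)\langle\Delta_s,P\Delta_s\rangle$ and $\delta_s=h(g+P\Delta_v)$. Together these give

$$\|\Delta\|_*^2-\|\Delta^+\|_*^2\gtrsim\|P\Delta_s\|^2+\|P\Delta_v\|^2.\tag{A1}$$

In particular, $\mathcal T$ is nonexpansive.

*Step 2: the rate for equal weights.* Let $w^{k+1}=\mathcal Tw^k$ with $\|w^0\|\lesssim1$. The sequence is bounded. Put

$$u^k=w^{k+1}-w^k,\qquad\rho_k=\|u^k\|_*,\qquad d_k=\rho_k^2-\rho_{k+1}^2\ge0.$$

By (A1), $\|Pu_s^k\|^2+\|Pu_v^k\|^2\lesssim d_k$. The vector $u_v^k=hP(s^k+2u_s^k)$ lies in the range of $P$. Hence

$$\|Pu_s^k\|^2+\|u_v^k\|^2+\|Ps^k\|^2\lesssim d_k\le\rho_k^2.\tag{A2}$$

The average $x^k$ of the agents' iterates consequently satisfies

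$$x^{k+1}=x^k-\frac hn\big(\nabla f_\lambda(x^k)+\zeta^k\big),\qquad\|\zeta^k\|^2\lesssim d_k.$$

With (A2), this gives

$$\|\nabla f_\lambda(x^k)\|\lesssim\rho_k,\qquad\rho_k^2\lesssim\|\nabla f_\lambda(x^k)\|^2+d_k.\tag{A3}$$

The gradient of $f_\lambda$ is $nK$-Lipschitz and $hK<2$. The descent lemma and Young's inequality give

$$f_\lambda(x^{k+1})\le f_\lambda(x^k)-c\|\nabla f_\lambda(x^k)\|^2+C'd_k.$$

Define $V_k=f_\lambda(x^k)-\min f_\lambda+(C'+1)\rho_k^2$. By (A3), convexity and boundedness,

$$V_k-V_{k+1}\gtrsim\rho_k^2,\qquad V_k\lesssim\rho_k.$$

Thus $V_k-V_{k+1}\gtrsim V_k^2$, which implies $V_k\lesssim1/(k+1)$. Since $\rho_k$ is nonincreasing,

$$(k+1)\rho_{2k}^2\le\sum_{j=k}^{2k}\rho_j^2\lesssim V_k.$$

So $\rho_k\lesssim1/(k+1)$, and (A2) and (A3) yield (3.2). Every cluster point is a fixed point, and nonexpansiveness gives convergence of the whole sequence.

*Step 3: unequal weights.* Since $|z_i^k-\lambda|\lesssim\gamma^k$, the actual iterates satisfy

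$$\|w^{k+1}-\mathcal Tw^k\|_*\lesssim\gamma^k(1+\|w^k\|_*).$$

Let $w^*$ be a fixed point of norm $O(1)$. The quantity $1+\|w^k-w^*\|_*$ grows by a factor of at most $1+O(\gamma^k)$ at step $k$. The iterates are therefore uniformly bounded, and nonexpansiveness gives

$$\|w^j-\mathcal T^{j-m}w^m\|_*\lesssim\gamma^m\qquad(j\ge m).\tag{A4}$$

Apply Step 2 from $w^m$ with $m=\lfloor k/2\rfloor$ to obtain (3.2). Each comparison sequence in (A4) converges, so $(w^k)$ is Cauchy. By (3.2), all agents converge to the same minimizer of $f_\lambda$. ∎
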